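# Surplus splits in decision tree-based estimation of the overlap of two probability distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The overlap estimator of Johno and Nakamoto uses as many splits as the two densities have crossover points. We determine what it does with $m$ splits and $N$ observations when $m\to\infty$ and $m/N\to0$. The splits gather around each crossover point with the limiting density $(3/\pi^2)(y/\sinh y)^2$. For $m=o(N^{2/5})$, the normalized difference between the numbers of splits on the two sides is asymptotically normal with the universal variance $4/3-2/\pi^2$. The median of each cluster converges faster than the cube-root rate. A single tree with $m\asymp N^{2/5}$ yields the number of crossover points, their locations at the optimal rate $N^{-2/5}$, and a root-$N$ normal estimator of the overlap.

## 1. Introduction

The overlap of two probability density functions (PDFs) is the integral of their minimum. Johno and Nakamoto [1] estimate it by the training error of the best classification tree with $n$ splits, where $n$ is the number of points at which the PDFs cross. They prove that the splits and the error converge to the crossover points and the overlap, provided that $n$ is known. A user who does not know $n$ will want to allow too many splits. This leaves the population minimum unchanged [2, Theorem 6.13], but the population criterion then says nothing about the positions of the surplus splits. We ask where they go, and whether they carry information.

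Although they are fitted to noise, the surplus splits turn out to improve the estimation of the crossover points. With a fixed number of identifiable splits, cube-root asymptotics apply, and the limit laws are non-normal and involve unknown constants [3, 4, 5]. The usual way to a faster rate is smoothing [4]. We show that the unsmoothed tree, when overgrown, gives a faster rate, a normal limit, and confidence intervals that require only counting splits. We also find the resulting bias of the overlap estimator and remove it.

Overfitting by unions of intervals was studied in [6], and risk bounds for empirical minimizers and optimal trees are given in [7, 8]. To our knowledge, no limit theorem for the positions of surplus splits has been obtained. Our proofs use the link between optimal sign sequences and the large oscillations of a random walk, which is familiar from the random field Ising chain [9]. For Brownian motion with constant drift, the laws of these oscillations, including their frequency $(y/\sinh y)^2$, are known [10, 11, 12]. The closest model is Brownian motion plus a parabola, treated by renormalization methods in [13]. Here the drift varies, the design is random, and the number of splits is prescribed, so the size of the relevant oscillations is itself random.

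Section 2 fixes the notation. Section 3 relates optimal splits to a reflected walk, and Section 4 states the main theorems. An example and the conclusion follow in Sections 5 and 6. The main theorems are proved in Appendix A.

## 2. Preliminaries

Let $(X_1,Y_1),\dots,(X_N,Y_N)$ be i.i.d. on $\mathbb R\times\{1,2\}$. Class $k$ has probability $\pi_k>0$ and a continuous PDF $f_k$. Put
$$\rho=\int\min\{\pi_1f_1,\pi_2f_2\}\,dx,\qquad f=\pi_1f_1+\pi_2f_2,\qquad \mu=\frac{\pi_1f_1-\pi_2f_2}{f}\quad\text{on }\{f>0\}.$$
We assume throughout that there are crossover points $c_1<\dots<c_n$, with $n\ge1$, such that:

1. $\pi_1f_1-\pi_2f_2$ does not change sign on any component of $\mathbb R\setminus\{c_1,\dots,c_n\}$;
2. $f_1$ and $f_2$ are $C^2$ near each $c_j$, $f(c_j)>0$, and $\mu'(c_j)\ne0$;
3. $|\mu|$ is bounded away from zero outside any neighborhood of $\{c_1,\dots,c_n\}$.

Both test cases of [1] satisfy these conditions. The letters $C$ and $\gamma$ denote positive constants that depend only on the distribution and may change from line to line.

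**Definition 2.1.** Let $X_{N:1}<\dots<X_{N:N}$ be the order statistics. Put $\varepsilon_i=1$ if $X_{N:i}$ has class 1, and $\varepsilon_i=-1$ otherwise. A *string* is a set $J$ of consecutive indices, and its *sum* is $\varepsilon(J)=\sum_{i\in J}\varepsilon_i$. For $J\subset\mathbb R$ we write $i\in J$ when $X_{N:i}\in J$, so every interval determines a string.

For $s\in\{\pm1\}^N$, let $e(s)=\#\{i\mid s_i\ne\varepsilon_i\}$. Let $\kappa(s)$ be the number of sign changes of $s$, and $\kappa_J(s)$ the number within $J$. Put $e_m=\min\{e(s)\mid\kappa(s)\le m\}$.

Given $X_1,\dots,X_N$, the $\varepsilon_i$ are independent and equal $1$ with probability $p_i=(1+\mu(X_{N:i}))/2$. If $s_i^*=\operatorname{sign}\mu(X_{N:i})$, then $e(s^*)$ is binomial with parameters $N$ and $\rho$.

**Definition 2.2.** Following [1], choose *splits* $\hat v_1\le\dots\le\hat v_m$ among the midpoints of consecutive order statistics so that majority voting in the $m+1$ cells makes as few errors as possible. Ties may be resolved in any measurable way. The fitted labels $\hat s$ satisfy $e(\hat s)=e_m$, and the overlap estimator is $\hat\rho_{m,N}=e_m/N$. Put $K(J)=\#\{k\mid\hat v_k\in J\}$.

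**Definition 2.3.** Put
$$\ell_j=|\mu'(c_j)|,\qquad\Lambda=\sum_{j=1}^n\frac{f(c_j)}{\ell_j},\qquad w_j=\frac{f(c_j)}{\ell_j\Lambda},\qquad\tau=\Big(\frac{\pi^2\Lambda N}{3m}\Big)^{1/3},$$
$$\chi(y)=\frac{y^2}{\sinh^2y},\qquad\psi=\frac3{\pi^2}\chi,\qquad\sigma^2=\frac43-\frac2{\pi^2}.$$
Since $\int_{\mathbb R}\chi=\pi^2/3$, the function $\psi$ is a PDF.

## 3. Analytical framework

We first compare optimal splits with a count that can be computed from left to right.

**Definition 3.1.** For an integer $H\ge1$, let
$$D_0=0,\qquad D_i=\min\{H,\max\{0,D_{i-1}+\varepsilon_i\}\}.$$
A *round trip* ends when $D$ first returns to $0$ after visiting $H$, and the next one then begins. Let $R_H(J)$ be twice the number of round trips that end at an index in $J$.

**Lemma 3.2.**

(a) Every round trip contains a string of sum $H$ and a later string of sum $-H$.

(b) If a string of sum at least $H$ precedes a string of sum at most $-H$, then a round trip ends between the start of the first and the end of the second.

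(c) If $H\le H'$, then $R_H(J)\ge R_{H'}(J)-2$ for every string $J$.

*Proof.* For (a), take the passage from the last visit to $0$ before $H$ is reached, and the passage from the last visit to $H$ before the return. In (b), the first string forces a visit to $H$ and the second forces a visit to $0$. Part (c) follows from (a) and (b). ∎

Call a maximal string on which $s$ is constant a *run*, and call it *interior* if it contains neither $1$ nor $N$. The *height* of a string $J$ inside a run of sign $s_J$ is $s_J\varepsilon(J)$. This is the increase in $e(s)$ when the signs on $J$ are reversed.

Let $A(s)$ be the least height of an interior run, or $\infty$ if there is none. Let $-B(s)$ be the least height of a possibly empty string inside a run.

**Proposition 3.3.** Suppose $\kappa(s)\le m$ and $e(s)=e_m$. Then $B(s)\le A(s)$, and for every string $J$,
$$\kappa_J(s)\ge R_H(J)-3\quad\text{if }H>B(s),\qquad\kappa_J(s)\le R_H(J)+3\quad\text{if }H\le A(s).$$

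*Proof.* Take an interior run $U$ of height $A(s)$ and a string $V$ of height $-B(s)$. If they are disjoint, reversing both does not increase $\kappa$, so $A(s)-B(s)\ge0$. Otherwise $U$ consists of consecutive strings $U',V,U''$. Reversing $U'\cup V$ or $V\cup U''$ does not increase $\kappa$, so both have nonnegative height. Their heights add up to $A(s)-B(s)$.

If $H>B(s)$, every string of sum $\pm H$ contains an index at which $s=\pm1$. At least $R_H(J)/2-1$ whole round trips lie in $J$, so Lemma 3.2(a) gives the first inequality.

The string $J$ contains at least $(\kappa_J(s)-3)/2$ disjoint pairs of adjacent interior runs with signs $+,-$. If $H\le A(s)$, Lemma 3.2(b) applies to each pair, which gives the second inequality. ∎

**Corollary 3.4.** Put $\hat H=B(\hat s)$. For every interval $J$,
$$K(J)\ge R_H(J)-3\quad\text{if }H>\hat H,\qquad K(J)\le R_H(J)+6\quad\text{if }1\le H\le\hat H.$$

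*Proof.* Every sign change of $\hat s$ occurs at a split, so $K(J)\ge\kappa_J(\hat s)$. If $\hat H\ge1$, then $\kappa(\hat s)\ge m-1$, because otherwise a reversal would reduce the error. At most one split is then idle. Allowing for the two ends of $J$, we get $K(J)\le\kappa_J(\hat s)+3$. ∎

Next suppose that the steps are i.i.d. and equal $1$ with probability $p=1-q\in(0,1)$. Let $\zeta$ be the length of a round trip, with mean $t_p$ and variance $v_p$. Put $\theta=\operatorname{artanh}(p-q)$. The following computation is a lattice version of Taylor's [10].

**Proposition 3.5.** We have $\mathbb E\zeta^k\le k!\,t_p^k$, hence $v_p\le t_p^2$, and
$$t_p=\frac{2\cosh\theta\,\sinh(H\theta)\sinh((H+1)\theta)}{\sinh^2\theta}.\tag{1}$$
If $H\to\infty$ and $H\theta\to y$, then
$$\frac{4H^2v_p}{t_p^3}\to\Xi(y):=2\chi(y)+\frac{(\chi^2)'(y)}y.\tag{2}$$
Values at zero are defined by continuity. Moreover, $\int_{\mathbb R}\Xi=\pi^2\sigma^2/3$.

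*Proof.* At any stage of a round trip, the expected remaining time is at most $t_p$. The Markov property and induction give $\mathbb E[\zeta(\zeta+1)\cdots(\zeta+k-1)]\le k!\,t_p^k$.

For $0<x<1$, define $\beta>0$ by $\cosh\beta=x^{-1}\cosh\theta$. The generating function $\phi(z)$ of the passage time from $z$ to $H$ satisfies
$$\phi(z)=x[p\phi(z+1)+q\phi(z-1)],\qquad\phi(-1)=\phi(0),\qquad\phi(H)=1.$$
It is therefore proportional to $e^{-\theta z}[\sinh((z+1)\beta)-e^{-\theta}\sinh(z\beta)]$. The return passage is independent and corresponds to $-\theta$. Multiplying the two generating functions gives
$$\frac1{\mathbb E x^\zeta}=1+2(\cosh\beta-\cosh\theta)\frac{\sinh(H\beta)\sinh((H+1)\beta)}{\sinh^2\beta}.$$
Differentiation at $x=1$ yields (1).

Put $g(u)=\sinh^2(\sqrt u)/u$. If $H\theta\to y$, the same formula gives
$$\mathbb Ee^{-\lambda\zeta/H^2}\to[1+2\lambda g(y^2+2\lambda)]^{-1}\qquad(\lambda>0).$$
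The third moment of $\zeta/H^2$ is bounded, so the first two moments converge. Thus $t_p/H^2\to2g(y^2)$ and $v_p/H^4\to4g(y^2)^2-8g'(y^2)$. Since $\chi(y)=1/g(y^2)$, this proves (2).

Finally, $b(y)=\sinh^{-2}y$ satisfies $b''=4b+6b^2$, whence
$$\frac{\chi^2-1}{y^2}=\Big[\frac{y^2b'-2yb-2\coth y}6+\frac1y\Big]'-\frac23\chi.$$
The bracket tends to $0$ at $0$ and to $-1/3$ at $\infty$. Integration by parts gives
$$\int_0^\infty\frac{(\chi^2)'}y\,dy=\int_0^\infty\frac{\chi^2-1}{y^2}\,dy=-\frac13-\frac{\pi^2}9.$$
Hence $\int_{\mathbb R}\Xi=4\pi^2/9-2/3=\pi^2\sigma^2/3$. ∎

## 4. Numerical framework

From now on, $m=m_N$ is a deterministic sequence with $m\to\infty$ and $m/N\to0$. Put
$$r_N=m^{-1/2}+(m/N)^{1/3}.$$

**Theorem 4.1.** For each $j$ and all real $y<y'$,
$$\frac1mK\Big(\Big(c_j+\frac y{\ell_j\tau},\ c_j+\frac{y'}{\ell_j\tau}\Big]\Big)=w_j\int_y^{y'}\psi(u)\,du+O_P(r_N).$$

The weights $w_j$ add up to one, so this accounts for all but a vanishing fraction of the splits. The groups around the crossover points can be found without knowing $n$.

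**Definition 4.2.** Break the list $\hat v_1,\dots,\hat v_m$ wherever more than $N/\log N$ observations lie between consecutive splits. Call a resulting part a *cluster* if it has more than $\sqrt m$ members. Let $\hat n$ be the number of clusters. Let $k_j$ and $\hat c_j$ be the size and a median of the $j$th cluster from the left, defined arbitrarily if $j>\hat n$.

**Theorem 4.3.** If $m=O(N^{1/2})$, then $\mathbb P(\hat n=n)\to1$ and
$$\hat c_j-c_j=O_P\big(N^{-1/3}m^{-1/6}+(m/N)^{2/3}\big)\qquad(j=1,\dots,n).$$
In particular, the error is $o_P(N^{-1/3})$ if $m=o(N^{1/2})$, and $O_P(N^{-2/5})$ if $m\asymp N^{2/5}$.

**Theorem 4.4.** Suppose $m=o(N^{2/5})$. Let $L_j$ be the number of splits in the $j$th cluster that are at most $c_j$. Then, in distribution,
$$\frac{2L_j-k_j}{\sqrt{k_j}}\to\mathcal N\Big(0,\ \frac43-\frac2{\pi^2}\Big),\qquad\ell_j\tau\sqrt{mw_j}\,(\hat c_j-c_j)\to\mathcal N\Big(0,\ \frac{\pi^4\sigma^2}{36}\Big).$$

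**Theorem 4.5.** We have
$$\hat\rho_{m,N}=\frac{e(s^*)}N-\frac34\Big(\frac{\pi^2\Lambda}3\Big)^{1/3}\Big(\frac mN\Big)^{2/3}\big(1+O_P(r_N)\big).$$
Hence $\sqrt N(\hat\rho_{m,N}-\rho)\to\mathcal N(0,\rho(1-\rho))$ if and only if $m=o(N^{1/4})$. The corrected estimator
$$\tilde\rho_{m,N}=\hat\rho_{m,N}+\frac{3m\hat H}{4N}$$
has this limit law whenever $m=o(N^{1/2})$.

The proofs are given in Appendix A.

**Remark 4.6.** Let $z>0$. Under the hypothesis of Theorem 4.4, the splits of ranks
$$\big\lfloor(k_j-z\sigma\sqrt{k_j})/2\big\rfloor\quad\text{and}\quad\big\lceil(k_j+z\sigma\sqrt{k_j})/2\big\rceil$$
in the $j$th cluster enclose $c_j$ with probability tending to $\mathbb P(|\mathcal N(0,1)|\le z)$. This is the classical sign-test interval, applied to the splits as if they were independent observations, with the rank offsets multiplied by $\sigma\simeq1.063$. No density or derivative has to be estimated.

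**Remark 4.7.** The standard two-point argument [14, Chapter 2] shows that the rate $N^{-2/5}$ cannot be improved uniformly over $C^2$ neighborhoods. Take a smooth, compactly supported $\phi$ with $\int\phi=0$ and $\phi(0)=1$, and put $u=N^{-1/5}$. Add $\delta u^2\phi((x-c_j)/u)$ to $\pi_1f_1$ and subtract it from $\pi_2f_2$. The change has $C^2$ norm $O(\delta)$ and moves $c_j$ by an amount of order $\delta N^{-2/5}$. The Kullback–Leibler divergence between the laws of the two samples is $O(\delta^2)$.

## 5. Example

In the first test case of [1], $\pi_1=2/3$ and the two distributions are $\mathcal N(-1,1)$ and $\mathcal N(1,1)$. Then $c_1=(\log2)/2$ and $\mu(x)=\tanh(c_1-x)$, so $\ell_1=1$ and $\Lambda=f(c_1)\simeq0.215$.

The splits spread around $c_1$ on the scale $1/\tau\simeq1.12\,(m/N)^{1/3}$. The leading bias of $\hat\rho_{m,N}$ is about $-0.668\,(m/N)^{2/3}$. For $m=o(N^{2/5})$, the asymptotic standard deviation of $\hat c_1$ is about $1.96\,N^{-1/3}m^{-1/6}$.

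## 6. Conclusion

Surplus splits settle around the crossover points according to a universal law, and their medians converge faster than the splits of a tree of the correct size. Their effect on the overlap estimate can be removed using the fitted tree alone. Under the assumptions of Section 2, prior knowledge of $n$ is therefore unnecessary. Some questions remain:

1. At $m\asymp N^{2/5}$ we obtain the rate of $\hat c_j$ but no limit law. Our bounds on the effects of curvature and of ties between optimal trees are then as large as the fluctuations.
2. Crossover points with $\mu'(c_j)=0$ are not covered.
3. The gain $m^{-1/6}$ sets in slowly, and we have not run simulations to assess it at moderate sample sizes.

## Appendix A. Additional proofs

Fix $\delta\in(0,1]$ so small that the intervals $I_j=[c_j-\delta,c_j+\delta]$ are disjoint and that, on $I_j$, the PDFs are $C^2$, $f>0$, $|\mu|\le1/2$, and $|\mu'|\ge\ell_j/2$. For $H>0$ and an interval $J\subset I_j$, put
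$$m_H=\frac{\pi^2\Lambda N}{3H^3},\qquad a_H(J)=m_Hw_j\int_{H\ell_j(J-c_j)}\psi(y)\,dy.$$
Then $m_\tau=m$, and uniformly in $J$,
$$|\partial_Ha_H(J)|\le Cm_H/H.\tag{3}$$

### A.1. Round trips away from the crossover points

Let $d(x)=\min_j|x-c_j|$ and $E(u)=\{x\mid d(x)>u\}$. Cut the line at the $c_j$ and at the midpoints between them, which gives $2n$ *pieces*. There is $\gamma_0\in(0,1/2]$ such that $|\mu|\ge\nu:=\gamma_0\min\{d,1\}$. On each piece, $\nu$ is monotone and $s^*$ is constant.

Let $\Gamma_h(u)$ be the maximum of $\sum_J(-s^*_J\varepsilon(J)-h)$ over all families of disjoint strings $J$, each lying in $E(u)$ and in a single piece.

**Lemma A.1.** For $0\le u\le1$ and integers $h\ge1$, $H\ge2$,
$$\mathbb E\Gamma_h(u)\le C\big(h+Nh^{-2}e^{-\gamma hu}\big),\qquad\mathbb ER_H(E(u))\le C\big(1+m_He^{-\gamma Hu}\big).$$

*Proof.* Consider the part of $E(u)$ in one piece, say with $s^*=-1$, and condition on the $X_i$. Its contribution to $\Gamma_h(u)$ is nondecreasing in each $\varepsilon_i$. We may therefore increase $p_i$ to $(1-\nu(X_{N:i}))/2$, which is monotone in $i$.

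Run the reflected walk on $\{0,\dots,h\}$ over this part, starting at $0$. Let $O_i$ indicate that $D_{i-1}=h$ and $\varepsilon_i=1$. Every string satisfies $\varepsilon(J)-h\le\sum_{i\in J}O_i$, so it suffices to bound $\sum O_i$. Put
$$\phi_p(z)=\frac{(q/p)^z-1}{(q/p)^{h+1}-1},\qquad\Phi_p(z)=\sum_{k=1}^z\phi_p(k).$$
With $p=p_i$, the variable $O_i+\Phi_p(D_i)-\Phi_p(D_{i-1})$ equals $\phi_p(D_{i-1}+1)$ if $\varepsilon_i=1$, and $-\phi_p(D_{i-1})$ otherwise. Its conditional mean is
$$\frac{q-p}{(q/p)^{h+1}-1}\le\frac\nu{e^{2h\nu}-1}\le\frac{e^{-h\nu}}{2h},\qquad\nu=\nu(X_{N:i}).$$
Each $\phi_p(k)$ is a gambler's ruin probability and is monotone in $p$. Hence $\sum_i\|\Phi_{p_{i+1}}-\Phi_{p_i}\|_\infty\le h$. Summing by parts and adding over the pieces, we obtain
$$\mathbb E\Gamma_h(u)\le2nh+\frac N{2h}\int_{E(u)}e^{-h\nu}f\,dx.$$
The integral is at most $Ch^{-1}e^{-\gamma hu}$, which proves the first bound.

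For the second, take $h=\lfloor H/2\rfloor$. By Lemma 3.2(a), $(R_H(E(u))/2-2n)(H-h)\le\Gamma_h(u)$. ∎

### A.2. Round trips near a crossover point

We use the Poisson equation method for slowly varying Markov chains (see [15]), with explicit solutions.

Encode the stage of a round trip by $z=D$ until $H$ is reached, and by $z=2H-D$ afterwards. When $z$ reaches $2H$ it is reset to $0$. Let $z_i^-$ and $z_i$ be the states after step $i$, before and after any reset.

For constant $p$, let $t_p(z)$ and $v_p(z)$ be the mean and variance of the time $\zeta$ needed to reach $2H$ from $z$. This time is a sum of independent passage times, so $t_p(z)\le t_p$ and $v_p(z)\le v_p\le t_p^2$. Define
$$P_p(z)=\frac{t_p(z)}{t_p},\qquad Q_p(z)=\frac{v_p(z)-v_pP_p(z)}{t_p^2}.$$
Both are bounded by $1$ in absolute value, and $Q_p(0)=Q_p(2H)=0$.

**Lemma A.2.** For $1/4\le p\le3/4$, we have $|\partial_pP_p(z)|+|\partial_pQ_p(z)|\le CH$.

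*Proof.* During a passage from $k$ to $k+1$ with $k<H$, the expected number of visits to $l\le k$ is $p^{-1}(q/p)^{k-l}$. For $H\le l\le k<2H$, the same formula holds with $p$ and $q$ exchanged.

Let $\mathcal G$ be the Green matrix of the chain stopped at $2H$. It follows that
$$t_p(z)=\mathcal G1(z)\quad\text{and}\quad\mathbb E_z[\zeta(\zeta+1)/2]=\mathcal G^21(z)$$
are sums of monomials $p^kq^l$ with $|k|+|l|\le4H$. Each therefore has logarithmic derivative at most $16H$ in absolute value. The claim follows because $\mathcal G^21\le t_p^2$ and $v_p(z)=2\mathcal G^21(z)-t_p(z)-t_p(z)^2$. ∎

Let $\mathcal F_i=\sigma(X_1,\dots,X_N,\varepsilon_1,\dots,\varepsilon_i)$. For $i\in I_j$, the variables
$$\xi_i=P_{p_i}(z_{i-1})-P_{p_i}(z_i^-)-1/t_{p_i}$$
are martingale differences bounded by $2$. Since $P_p(0)=1$ and $P_p(2H)=0$,
$$\mathbf 1\{z_i^-=2H\}=1/t_{p_i}+\xi_i+P_{p_i}(z_i)-P_{p_i}(z_{i-1}).\tag{4}$$
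The law of total variance gives
$$d_i:=\mathbb E[\xi_i^2\mid\mathcal F_{i-1}]-\frac{v_{p_i}}{t_{p_i}^3}=Q_{p_i}(z_{i-1})-\mathbb E[Q_{p_i}(z_i)\mid\mathcal F_{i-1}].\tag{5}$$

For $0<u\le\delta$, put $W=[c_j-u,c_j+u]$ and $M_H(J)=2\sum_{i\in J\cap W}\xi_i$. On $W$, the sequence $p_i$ is monotone and varies by at most $Cu$. By Lemma A.2 and summation by parts, every string $J\subset W$ satisfies
$$\Big|\sum_{i\in J}[\Psi_{p_i}(z_i)-\Psi_{p_i}(z_{i-1})]\Big|\le C(1+Hu)\qquad(\Psi=P,\ Q,\ Q^2).\tag{6}$$
In particular, (4) gives the pathwise bound
$$\Big|R_H(J)-\sum_{i\in J}\frac2{t_{p_i}}-M_H(J)\Big|\le C(1+Hu).\tag{7}$$

**Proposition A.3.** Let $2\le H\le N^{1/3}$, let $J\subset I_j$ be a deterministic interval, and put $\Delta=1+Hu+m_He^{-\gamma Hu}+m_H/H$. Then
$$\mathbb E|R_H(J)-a_H(J)-M_H(J)|\le C\Delta,\qquad\mathbb EM_H(J)^2\le C(a_H(J)+\Delta).\tag{8}$$
Consequently,
$$\mathbb E|R_H(J)-a_H(J)|+\mathbb E|R_H(\mathbb R)-m_H|\le C\big(\sqrt{m_H}+m_H/H\big).\tag{9}$$

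*Proof.* For $x\in I_j$, put $y=H\ell_j(x-c_j)$, $p=(1+\mu(x))/2$, and $\theta=\operatorname{artanh}\mu(x)$. Then
$$H|\theta|=|y|+O(y^2/H),\qquad H|\theta|\ge|y|/2,\qquad f(x)=f(c_j)+O(|y|/H).$$
By (1) and the bound $\chi(y)+|\chi'(y)|\le Ce^{-|y|}$,
$$\frac{2H^2}{t_p}=\chi(H\theta)\big(1+O(H^{-1}+|\theta|)\big)=\chi(y)+O\big(H^{-1}e^{-|y|/4}\big).\tag{10}$$
Integration gives, for every interval $J\subset I_j$,
$$\mathbb E\sum_{i\in J}\frac2{t_{p_i}}=a_H(J)+O(m_H/H).\tag{11}$$
This is a sum of $N$ i.i.d. terms in $[0,C/H^2]$, so its variance is $O(m_H/H^2)$.

Apply these estimates and (7) to $J\cap W$. On $J\setminus W$, use Lemma A.1 and the exponential decay of $\psi$. This proves the first bound in (8). The second follows from (5), (6), (11), and $v_p/t_p^3\le1/t_p$.

For (9), take $u=\min\{\delta,m_H^{1/4}/H\}$, and apply Lemma A.1 to $E(\delta)$ as well. ∎

### A.3. Proofs of Theorems 4.1 and 4.3

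For a large constant $b$, put $H_\pm=\lceil\tau(1\pm br_N)\rceil$. By (9) and Markov's inequality, for large $N$,
$$R_{H_-}(\mathbb R)>m+3\quad\text{and}\quad R_{H_+}(\mathbb R)<m-6$$
with probability at least $1-C/b$. Since $K(\mathbb R)=m$, Corollary 3.4 then forces $H_-\le\hat H<H_+$. Thus
$$\hat H=\tau(1+O_P(r_N)).\tag{12}$$
On the same event, $R_{H_+}(J)-3\le K(J)\le R_{H_-}(J)+6$. By (3) and (9),
$$K(J)=a_\tau(J)+O_P(mr_N)\tag{13}$$
for deterministic intervals $J\subset I_j$, with tail bounds independent of $J$. This proves Theorem 4.1.

Now let $m=O(N^{1/2})$ and $u=(\log N)^{-2}$. By (12), Corollary 3.4, and Lemma A.1 with $H=\lceil\tau/2\rceil$, we have $K(E(u))=O_P(1)$.

The interval $[c_j-u,c_j+u]$ contains $O_P(N/\log^2N)$ observations and, by (13), $mw_j(1+o_P(1))$ splits. With probability tending to one, these splits belong to a single cluster. Between two such intervals lie a positive fraction of the observations and only $O_P(1)$ splits, so the list is broken there with probability tending to one. All remaining parts have $O_P(1)$ members.

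Hence $\mathbb P(\hat n=n)\to1$, and the $j$th cluster differs from the list of splits in $I_j$ by $O_P(1)$ members.

For $x\in I_j$, put
$$S(x)=K(I_j\cap(-\infty,x])-K(I_j\cap(x,\infty)).$$
By (13) and the symmetry of $\psi$,
$$S\Big(c_j\pm\frac{br_N}{\ell_j\tau}\Big)=\pm(2\psi(0)+o(1))\,b\,w_jmr_N+O_P(mr_N),$$
where the tail bounds for the last term do not depend on $b$. Taking $b$ large shows that $\hat c_j-c_j=O_P(r_N/\tau)$. This proves Theorem 4.3. ∎

### A.4. Proof of Theorem 4.4

Here $m=o(\tau^2)$. Fix $u=m^{1/4}/\tau$ and $H_0=\lceil\tau\rceil$. For $H\sim\tau$, the quantity $\Delta$ in Proposition A.3 is $o(\sqrt m)$.

The fluctuation of $\hat H$ in (12) changes the counts on the scale $\sqrt m$. We will show that it affects only the term $a_H$, where it cancels by symmetry. For this we need a version of the classical energy inequality.

**Lemma A.4.** Let $U_0=0,U_1,\dots,U_L$ be a martingale with $|U_k-U_{k-1}|\le b$, and suppose $U_k-U_l\le b$ whenever $k\le l$. Then $\mathbb EU_L^2\le5b^2$.

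*Proof.* Put $V_k=\max_{l\le k}U_l$. Since $V_L\le U_L+b$, we have $\mathbb EV_L\le b$ and $\mathbb E[V_L-V_{k-1}\mid U_0,\dots,U_k]\le2b$. Also,
$$V_L^2\le2\sum_k(V_k-V_{k-1})(V_L-V_{k-1}),$$
so $\mathbb EV_L^2\le4b^2$. Finally, $-b\le U_L\le V_L$. ∎

**Lemma A.5.** If $H\le H'$ are deterministic and both equal $\tau+O(\tau/\sqrt m)$, then
$$\mathbb E(M_H(J)-M_{H'}(J))^2=O(m^{3/4})$$
for deterministic intervals $J\subset I_j$.

*Proof.* Let $\alpha_i$ be the value of $2/t_{p_i}$ for $H$ minus its value for $H'$. By (1), $0\le\alpha_i\le1$. By (3) and (11), $\mathbb E\sum_{i\in W}\alpha_i=O(\sqrt m)$. Lemma 3.2(c) and (7) show that every string $J'\subset W$ satisfies
$$M_H(J')-M_{H'}(J')\ge-\sum_{i\in J'}\alpha_i-Cm^{1/4}.$$

Condition on the $X_i$. Divide $J\cap W$ into at most $1+m^{-1/4}\sum_{i\in W}\alpha_i$ strings, on each of which $\sum\alpha_i\le m^{1/4}+1$. On each string, Lemma A.4 applies to $M_H-M_{H'}$ with $b=Cm^{1/4}$. The increments over different strings are orthogonal, and the expected number of strings is $O(m^{1/4})$. This gives the claim. ∎

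**Lemma A.6.** For deterministic intervals $J=J_N\subset I_j$,
$$K(J)=a_{\hat H}(J)+M_{H_0}(J)+o_P(\sqrt m).$$

*Proof.* Fix $\eta>0$ and consider the grid $H_l=H_0+l\lfloor\eta\tau/\sqrt m\rfloor$, $|l|\le L$. Its spacing tends to infinity. By (12), a fixed $L$ can be chosen so that, for large $N$, $H_l\le\hat H<H_{l+1}$ for some $-L\le l<L$ with probability at least $1-\eta$.

By (8) and Lemma A.5, at each of the finitely many grid points,
$$R_{H_l}(J)=a_{H_l}(J)+M_{H_0}(J)+o_P(\sqrt m).$$
Corollary 3.4 places $K(J)$ between $R_{H_{l+1}}(J)-3$ and $R_{H_l}(J)+6$. By (3), both $a_{H_l}(J)$ and $a_{H_{l+1}}(J)$ are within $C\eta\sqrt m$ of $a_{\hat H}(J)$. As $\eta$ is arbitrary, the claim follows. ∎

**Lemma A.7.** For $H=H_0$,
$$\frac4{mw_j}\sum_{i\in W}\mathbb E[\xi_i^2\mid\mathcal F_{i-1}]\to\sigma^2\quad\text{in probability}.$$

*Proof.* By (5), the variables $\xi_i'=Q_{p_i}(z_i)-Q_{p_i}(z_{i-1})+d_i$ are martingale differences, and
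$$\mathbb E[\xi_i'^2\mid\mathcal F_{i-1}]\le\mathbb E[Q_{p_i}(z_i)^2-Q_{p_i}(z_{i-1})^2\mid\mathcal F_{i-1}]+2|d_i|.$$
By (8) and (11), $\mathbb E\sum_{i\in W}|d_i|=O(m)$. Applying (6) to $Q^2$ and then to $Q$, we get $\sum_{i\in W}d_i=O_P(\sqrt m)$.

It remains to consider $\sum_{i\in W}4v_{p_i}/t_{p_i}^3$, whose variance is $O(m/H^2)$. In its mean, substitute $y=H\ell_j(x-c_j)$ and use (2). Dominated convergence applies by (10) and $v_p\le t_p^2$. The mean is therefore asymptotic to
$$\frac{Nf(c_j)}{H^3\ell_j}\int_{\mathbb R}\Xi\ \sim\ mw_j\sigma^2.\qquad∎$$

We use the martingale central limit theorem in the following form [16, Chapter 3]. Suppose an array of martingale differences is bounded by constants tending to zero, and its summed conditional variances converge in probability to a constant $\sigma^2$. Then its row sums converge in distribution to $\mathcal N(0,\sigma^2)$.

Fix $t\in\mathbb R$ and put $x_N=c_j+t/(\ell_j\tau\sqrt{mw_j})$. By Lemma A.6, (12), and the symmetry of $\psi$,
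$$\frac{S(x_N)}{\sqrt{mw_j}}=2\psi(0)\,t+\frac2{\sqrt{mw_j}}\sum_{i\in W}\pm\,\xi_i+o_P(1),$$
where the sign is $+$ if $X_{N:i}\le x_N$ and $-$ otherwise. These signs are $\mathcal F_0$-measurable. By Lemma A.7, the right side converges in distribution to $\mathcal N(6t/\pi^2,\sigma^2)$.

By Section A.3, $2L_j-k_j=S(c_j)+O_P(1)$, and $k_j/(mw_j)\to1$ in probability. The case $t=0$ thus gives the first assertion.

For general $t$, the median $\hat c_j$ is at most $x_N$ if more than half of the cluster is, and exceeds $x_N$ if more than half of the cluster does. Hence
$$\mathbb P(\hat c_j\le x_N)\to\mathbb P\big(\mathcal N(0,\sigma^2)\le6t/\pi^2\big),$$
which is the second assertion. ∎

### A.5. Proof of Theorem 4.5

Write $R_H=R_H(\mathbb R)$ and $G=\lfloor N^{1/3}\rfloor$. Let $k$ range over the integers in $[2,m]$ with the parity of $m$, and put $b_k=e_{k-2}-e_k\ge0$.

If $k\le R_H-2$, Proposition 3.3 shows that a minimizer for $k-2$ has $B\ge H$. Reversing the corresponding string gives $b_k\ge H$. Conversely, if $b_k\ge H\ge1$, a minimizer for $k$ has at least $k-1$ sign changes and satisfies $A\ge b_k$. Proposition 3.3 then gives $k\le R_H+4$.

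Thus $\#\{k\mid b_k\ge H\}=\frac12\min\{m,R_H\}+O(1)$. Summing over $H$,
$$\sum_k\min\{b_k,G\}=\frac12\sum_{H=1}^G\min\{m,R_H\}+O(G).\tag{14}$$

Let $k_0$ be the least integer with the parity of $m$ that is at least $\max\{n,R_G+4\}$. By Lemma A.1, $k_0=O_P(1)$. Since $b_k<G$ for $k>k_0$, the left side of (14) equals $e_{k_0}-e_m+O_P(G)$.

A minimizer for $k_0$ differs from $s^*$ on at most $k_0+2n$ strings, each lying in one piece. By Lemma A.1 again,
$$0\le e(s^*)-e_{k_0}\le\Gamma_G(0)+G(k_0+2n)=O_P(G).$$
Therefore
$$e(s^*)-e_m=\frac12\sum_{H=1}^G\min\{m,R_H\}+O_P(G).$$

By (12) and Corollary 3.4, with probability tending to one, $R_H\ge m-6$ for all $H<\tau/2$. For $H\ge\tau/2$, (9) allows us to replace $R_H$ by $m_H=m(\tau/H)^3$ at a total expected cost $O(\tau\sqrt m+m)$. Moreover,
$$\sum_{H=1}^G\min\{m,m_H\}=\frac32m\tau+O(m+G),\qquad G=O(\tau\sqrt m).$$
It follows that
$$e(s^*)-e_m=\frac34m\tau\,(1+O_P(r_N)),$$
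which is the stated expansion.

The threshold $N^{1/4}$ follows from the binomial central limit theorem and the identity $\sqrt N(m/N)^{2/3}=(m/N^{1/4})^{2/3}$. Finally, (12) gives
$$\tilde\rho_{m,N}-\frac{e(s^*)}N=O_P\Big(\frac{m\tau r_N}N\Big)=O_P\big(N^{-2/3}m^{1/6}+m/N\big),$$
which is $o_P(N^{-1/2})$ when $m=o(N^{1/2})$. ∎
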